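\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\Sp}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Independence structure in unknown coordinates:\\
a dimension-free oracle inequality in polynomial time\\
for subgaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
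\maketitle

\begin{abstract}
The algorithm ISDE estimates a density by a product of marginals over blocks of at most $k$ features. Its risk contains a bias term that depends on the coordinates. We show that good coordinates can be learned efficiently even when the model is only approximately true. Let $f$ be an isotropic subgaussian density on $\R^d$ whose entropy per coordinate is H\"older continuous under small Gaussian smoothing, as happens when its Fisher information is $O(d)$. Let $d\,b_*$ be its Kullback-Leibler divergence from the set of all invertible linear images of such products. For fixed $k$, fixed regularity constants and fixed accuracy $\eps$, we compute in time polynomial in $d$ a density of this form whose loss per coordinate is at most $C(b_*^{c}+\eps)$ with probability $9/10$. The constant $C$ and the small exponent $c>0$ do not depend on $d$. No non-Gaussianity, moment gap or identifiability condition is needed. To our knowledge the result is new already for independent component analysis, which is the case $k=1$. The degree of the polynomial grows with $1/\eps$, and we prove that it must grow for statistical query algorithms.
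\end{abstract}

\section{NOTATIONS}

Let $X$ be a random vector in $\R^d$, $d\ge2$, and let $f$ be its density when it has one. For a subspace $B$, we write $\Pi_B$ for the orthogonal projector, $x_B=\Pi_Bx$, and $f_B$ for the density of $X_B$ on $B$.

Fix an integer $k\ge1$. A \emph{splitting} is a family $\Sp$ of pairwise orthogonal nonzero subspaces, of dimension at most $k$, whose sum is $\R^d$. Its members are called blocks. We denote by $X^\Sp$ a vector whose components along the blocks are independent and have the laws of the $X_B$. Its density is $f_\Sp(x)=\prod_{B\in\Sp}f_B(x_B)$.

The differential entropy is $h$, the quadratic Wasserstein distance is $W_2$, and $G$ is a standard Gaussian vector independent of everything else. For matrices and linear maps, $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_1$ are the Hilbert-Schmidt, operator and trace norms. $\Sym$ is the Euclidean space of symmetric $d\times d$ matrices, and $\Sym(B)=\{E\in\Sym: E=\Pi_BE\Pi_B\}$.

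Running times count operations on real numbers. Gaussian sampling, eigendecomposition, and bounded linear and semidefinite programming are polynomial-time primitives.

\section{INTRODUCTION}

Pujol introduced the algorithm ISDE in \cite{isde} and analyzed it in \cite{pujol}. It selects a partition of the features into blocks of size at most $k$ and returns a product of marginal estimators. Its Kullback-Leibler (KL) loss is at most a bias term plus errors that decay at a $k$-dimensional rate. The bias is the divergence from $f$ to the best product, and its behavior is the question left open in \cite{pujol}.

This bias may be entirely due to the coordinates. In the equicorrelated Gaussian example of \cite{pujol} it grows linearly with $d$, although a Gaussian density is a product along its principal axes. The present paper asks whether an efficient estimator can compete with the best product in \emph{any} linear coordinates.

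\subsection{Independence structure and choice of coordinates}

\paragraph{The model} Independence between small blocks of features removes the curse of dimensionality \cite{lepski,rebelles}. Let $\mathcal G_d^k$ be the set of densities of vectors $Y$ such that, for some invertible matrix $T$, the coordinates of $TY$ form independent blocks of size at most $k$. This is the model of independent component analysis (ICA) when $k=1$ \cite{comon}, and of independent subspace analysis in general \cite{cardoso,theis}. Nonparametric estimators with unknown coordinates are studied in \cite{samarov,samworth,lepreb}, in fixed dimension.

\paragraph{Algorithms for the exact model} Polynomial-time algorithms for ICA \cite{fjk,agms,gvx,auddy} and for factoring a law over subspaces \cite{vx} assume that the model holds, possibly with Gaussian noise, and that the sources differ from Gaussians in a moment of bounded order.

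\paragraph{Robust algorithms} The closest results allow a small fraction of outliers. Kothari and Steurer \cite{ks} treat ICA under a gap in the fourth moment. Jia, Kothari and Vempala \cite{jkv} treat affine images of the cube. Orthogonal tensors can also be decomposed after a perturbation of small constant spectral norm \cite{mss,ss}.

A bias of $\delta$ per coordinate is a different kind of error. It can affect every observation, and the total variation distance to the model can tend to one. For instance, take $Y$ with independent standardized subgaussian coordinates, a random sign $\zeta$ and a symmetric orthogonal matrix $O$. Replacing $Y$ by $(I+\sqrt\delta\,\zeta O)Y$ changes a fraction $\delta$ of the energy. Yet it changes the fourth moment tensor, viewed as a $d^2\times d^2$ matrix, by order $\delta d$ in spectral norm. We know of no earlier polynomial-time guarantee for general errors of this size, even for $k=1$.

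\subsection{The algorithm}

\begin{enumerate}
\item Add Gaussian noise to the data and fit polynomial denoisers by least squares. Compute the covariance operator of their smoothed Jacobians.
\item Apply a truncated square root of this operator to random matrices. Their leading eigenvectors give a list of candidate directions.
\item Weight the candidates by a semidefinite program.
\item Extract orthonormal vectors by a randomized Gram-Schmidt procedure.
\item Group these vectors using their $k$-dimensional marginals, and complete the groups to a splitting.
\item Estimate the marginals and choose among several runs by hold-out likelihood, as in ISDE.
\end{enumerate}

Step 1 replaces moment tensors, which are unstable here, by an object whose error is $O(\sqrt d)$ in Hilbert-Schmidt norm with a small constant. Steps 3 to 5 use only this average control. They never need to identify the directions in which the error is large.

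Several ingredients come from earlier work. The Hessian of the log-density was used to detect independence in \cite{lin,theis}. Polynomial regression of denoisers appears in \cite{gkl,cks}, and fluctuations of posterior covariances measure non-Gaussianity in \cite{emz}. Step 2 adapts the random contractions and spectral truncation of \cite{mss,ss}. Step 3 is a fractional version of the quartic contrasts of ICA. Step 4 combines the random spectral threshold of Connes \cite{connes} with adaptive sampling \cite{drvw}. Finding a basis first and grouping afterwards was proposed by Cardoso \cite{cardoso}.

\subsection{Goal of this work}

Suppose that $X$ is isotropic and subgaussian, and that its entropy is stable under Gaussian smoothing with exponent $\alpha$ (conditions \eqref{SG} and \eqref{EC} below). We construct $\hat f\in\mathcal G_d^k$ such that, with probability at least $9/10$,
\begin{equation}
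\frac1d\KL{f}{\hat f}\le C\Big(\frac1d\inf_{g\in\mathcal G_d^k}\KL fg\Big)^{c\alpha}+C\eps .
\end{equation}
Here $c>0$ is a small absolute constant, and $C$ depends only on $k$ and on the constants in the two conditions. When these and $\eps$ are fixed, the sample size and the running time are polynomial in $d$. The blocks may be Gaussian, nearly Gaussian or nearly reducible. A version in Wasserstein distance holds under \eqref{SG} alone.

\subsection{Organization of the paper}

Section \ref{sec:dec} decomposes the risk. Section \ref{sec:cond} states the conditions and reduces the problem to one in Wasserstein distance. Section \ref{sec:op} treats step 1, section \ref{sec:basis} steps 2 to 4, and section \ref{sec:group} steps 5 and 6. The main results are proved in section \ref{sec:thm}. Appendix \ref{sec:sq} contains the lower bound.

\section{KULLBACK-LEIBLER RISK DECOMPOSITION}\label{sec:dec}

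For a splitting $\Sp$, we measure the dependence per coordinate in two ways:
\begin{equation}
b(\Sp)=\frac1d\KL{f}{f_\Sp},\qquad w(\Sp)=\frac1dW_2^2(X,X^\Sp).
\end{equation}
The oracle values are
\begin{equation}
b_*=\frac1d\inf_{g\in\mathcal G_d^k}\KL fg,\qquad w_*=\min_\Sp w(\Sp).
\end{equation}
The minimum exists by compactness when $X$ has a second moment. Note that $b_*$ allows coordinates that are not orthogonal.

\begin{lem}[Comparison with products]\label{lem:dec}
Let $\Sp$ be a splitting.
\begin{enumerate}
\item For any densities $g_B$ on the blocks,
\begin{equation}\label{eq:dec}
\KL{f}{\textstyle\prod_Bg_B}=d\,b(\Sp)+\sum_{B\in\Sp}\KL{f_B}{g_B}.
\end{equation}
\item If $Y$ has independent components along $\Sp$, then $d\,w(\Sp)\le4W_2^2(X,Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first identity, also used in \cite{pujol}, follows by integrating $\log(f/\prod g_B)=\log(f/f_\Sp)+\sum\log(f_B/g_B)$ against $f$. For the second claim, $W_2^2(Y,X^\Sp)=\sum_BW_2^2(Y_B,X_B)\le W_2^2(Y,X)$, and the triangle inequality concludes.
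\end{proof}

The sum in \eqref{eq:dec} involves only $k$-dimensional estimation. The difficulty is to find a splitting with small $b(\Sp)$.

\section{CONDITIONS AND OBJECTIVE}\label{sec:cond}

\subsection{Regularity conditions}

Both conditions are invariant under rotations.

\paragraph{Tail condition} Throughout the paper we assume
\begin{equation}\tag{SG}\label{SG}
\E X=0,\qquad \Cov X=I,\qquad \E e^{\langle v,X\rangle}\le e^{K^2|v|^2/2}\quad\text{for all }v\in\R^d .
\end{equation}
Since $b_*$ is affine invariant, the first two requirements amount to knowing the mean and the covariance. They imply $w(\Sp)\le2$ for every $\Sp$.

\paragraph{Entropy continuity} For upper bounds on the KL loss we also assume that, for some $L>0$ and $\alpha\in(0,1]$,
\begin{equation}\tag{EC}\label{EC}
h(X+\sqrt t\,G)-h(X)\le L\,t^\alpha d\qquad\text{for all }t\in(0,1].
\end{equation}
By de Bruijn's identity, this holds with $\alpha=1$ if $\int|\nabla f|^2/f\le2Ld$.

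The letter $C$ denotes constants that depend only on $k$ and $K$, and also on $L$ and $\alpha$ when \eqref{EC} is used. The algorithm knows these parameters. The letter $a$ denotes absolute constants. Both may change from line to line.

\begin{prop}[Comparison of the two biases]\label{prop:compare}
Under \eqref{SG}, $w_*\le Cb_*^{1/4}$. If \eqref{EC} also holds, then $b(\Sp)\le Cw(\Sp)^{\alpha/2}$ for every splitting $\Sp$.
\end{prop}

\begin{proof}
Let $b>b_*$. By \eqref{eq:dec} applied in other coordinates, there are an invertible $T$ and a partition of $\{1,\dots,d\}$ into sets $S$ of size at most $k$ with the following property. The divergence from $Y=TX$ to the vector $Y^\circ$ with the same block marginals and independent blocks is at most $bd$. Invertible maps inside the blocks preserve this divergence. We may thus assume that the rows of $T$ are orthonormal within each block, so that $\Cov Y^\circ=I$.

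Marton's inequality \cite{marton} couples any law with a product of $p$ factors so that the expected number of differing factors is at most $\sqrt{p\,\mathrm{KL}/2}$. Hence $\sum_S\PP(Y_S\ne Y^\circ_S)\le d\sqrt b$. The fourth moments of the blocks are bounded, so
\[
W_2^2(Y,Y^\circ)\le C\sum_S\PP(Y_S\neq Y_S^\circ)^{1/2}\le Cb^{1/4}d .
\]
Write $T=(TT\T)^{1/2}O$ with $O$ orthogonal. Gelbrich's bound on $W_2$ in terms of covariances \cite{gelbrich} gives
\[
\E|TX-OX|^2=\|(TT\T)^{1/2}-I\|^2\le W_2^2(Y,Y^\circ).
\]
Thus $W_2^2(X,O\T Y^\circ)\le Cb^{1/4}d$, and lemma \ref{lem:dec} gives the first claim.

Let $X_t=X+\sqrt t\,G$. Adding independent noise increases entropy, so \eqref{EC} gives
\[
d\,b(\Sp)=\sum_Bh(X_B)-h(X)\le\sum_Bh((X_t)_B)-h(X_t)+Lt^\alpha d .
\]
The difference of entropies on the right is the divergence from $X_t$ to $X^\Sp+\sqrt t\,G$. By joint convexity, applied along an optimal coupling, it is at most $d\,w(\Sp)/(2t)$. Take $t=\sqrt{w(\Sp)/2}$, or let $t\to0$ if $w(\Sp)=0$.
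\end{proof}

\subsection{Objective}

It remains to find a splitting with small $w$ when one exists. Until section \ref{sec:thm}, we fix $\eps\in\{1/2,1/4,\dots\}$ and put
\begin{equation}
\gamma=\eps^4,\qquad\rho=\eps^{136},\qquad\delta=\eps^{5500}.
\end{equation}
We have not tried to optimize these powers. A quantity is called \emph{polynomial} if it is at most $d^{C\eps^{-a}}$. We assume that
\begin{equation}\tag{H}\label{H}
\text{some splitting $\Sp_*$ satisfies } w(\Sp_*)\le\delta ,
\end{equation}
and we look for $\hat\Sp$ with $w(\hat\Sp)\le C\eps$. Unless stated otherwise, $B$ ranges over the unknown blocks of $\Sp_*$. We couple $X'=X^{\Sp_*}$ with $X$ so that $\E|X-X'|^2\le\delta d$. Each step uses fresh observations.

\section{A NEARLY BLOCK-DIAGONAL OPERATOR}\label{sec:op}

\subsection{Polynomial denoisers}

Let $\theta_s=sX+\beta_s$, where $\beta$ is an independent standard Brownian motion. For $0<r<s$, the law of $\theta_r$ given $(X,\theta_s)$ is
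\begin{equation}\label{eq:bridge}
\mathcal N\Big(\frac rs\theta_s,\ \frac{r(s-r)}{s}I\Big).
\end{equation}
We use three standard facts, valid for any subgaussian signal \cite{gsv,eldan,eam}. The posterior covariance $A_s$ is the Jacobian of the posterior mean as a function of $\theta_s$. The process $A_s+\int_0^sA_r^2\,dr$ is a martingale. The mutual information between the signal and $\theta_s$ has derivative $\frac12\E\Tr A_s$.

We apply them to $X$ and to each block separately. Put
\[
m_s^B=\E[X_B\mid(\theta_s)_B],\qquad A_s^B=\Cov(X_B\mid(\theta_s)_B),\qquad m_s^*=\sum_Bm_s^B .
\]
Jensen's inequality and the martingale property give, for $r<s$,
\begin{equation}\label{eq:mom}
\E|m_s^B|^4+\E\|A_s^B\|^4\le C,\qquad
\E|m_s^B-m_r^B|^2=\E\Tr(A_r^B-A_s^B)\le C(s-r).
\end{equation}
Let $p_s$ minimize $\E|X-p(\theta_s)|^2$ over polynomial maps $p:\R^d\to\R^d$ of degree at most $D$.

\begin{lem}[The fitted denoiser is nearly separable]\label{lem:reg}
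For a suitable $D\le C\eps^{-a}$ and all $s\in[\eps^5,1/\eps]$,
\[
\E|p_s(\theta_s)-m_s^*|^2\le C\eps^{-1}\sqrt\delta\,d .
\]
\end{lem}

\begin{proof}
Put $\eta=\sqrt\delta$ and $m_s=\E[X\mid\theta_s]$. Consider
\[
g(s)=\E|m_s-m_s^*|^2=\E|X-m_s^*|^2-\E|X-m_s|^2 .
\]
The formula for the mutual information gives $\frac12\int_0^sg=\sum_Bh((\theta_s)_B)-h(\theta_s)$. This is the divergence from $\theta_s$ to $sX'+\beta_s$, and by convexity it is at most $s\delta d/2$. Since $\E|X-m_s|^2$ is nonincreasing, \eqref{eq:mom} gives $g(s+r)\ge g(s)-Crd$. Averaging over $r\in[0,\eta]$ yields
\begin{equation}\label{eq:gap}
g(s)\le C\eps^{-1}\eta d .
\end{equation}

Next we approximate each $m_s^B$. Let $\psi$ be the projection of $m_{s-\eta}^B$ on the ball of radius $\eta^{-1/2}$, and let $\varphi((\theta_s)_B)=\E[\psi\mid\theta_s]$. By \eqref{eq:mom}, $\E|\varphi-m_s^B|^2\le\E|\psi-m_s^B|^2\le C\eta$. By \eqref{eq:bridge}, $\varphi$ is a Gaussian average with variance at least $\eta/2$. It is therefore bounded by $\eta^{-1/2}$ and $C/\eta$-Lipschitz.

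Fix a Schwartz kernel on $B$ with integral one and Fourier transform supported in the unit ball. Convolve $\varphi$ with this kernel at scale $1/\omega$, where $\omega=\eta^{-3/2}$. This changes $\varphi$ by at most $C\sqrt\eta$ uniformly. By Bernstein's inequality, the directional derivatives of order $D$ of the new function are at most $C\eta^{-1/2}\omega^D$. The $L^{2D}$ norm of $(\theta_s)_B$ is at most $C\sqrt D/\eps$. So the Taylor remainder of order $D$ at the origin has $L^2$ norm at most
\[
C\eta^{-1/2}\big(C\omega/(\eps\sqrt D)\big)^D .
\]
This is at most $\sqrt\eta$ for $D=\lceil C\omega^2\eps^{-2}\rceil$ with $C$ large enough.

Summing over the blocks gives a polynomial map $p$ of degree at most $D$ with $\E|p(\theta_s)-m_s^*|^2\le C\eta d$. Finally, $p_s(\theta_s)$ is the $L^2$ projection of $m_s$ on such maps, so it is at least as close to $m_s$ as $p(\theta_s)$ is. We conclude with \eqref{eq:gap}.
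\end{proof}

\subsection{Covariance of the Jacobians}

Let $s_j=j\eps^5$ and $J=\eps^{-6}$, so that $s_J=1/\eps$. For $1\le j\le J$, let $\Gamma_j$ be the symmetric part of $\E[\nabla p_{s_j}(\theta_{s_j})\mid\theta_{s_{j+1}}]$, and let $\Gamma_j^B=\E[A_{s_j}^B\mid\theta_{s_{j+1}}]$. By \eqref{eq:bridge}, $\Gamma_j^B$ is a function of $(\theta_{s_{j+1}})_B$ alone. Viewing these matrices as random vectors in $\Sym$, define the operators
\[
\K=\frac1J\sum_j\Cov(\Gamma_j),\qquad
\K_*=\frac1J\sum_j\sum_B\Cov(\Gamma_j^B),\qquad \M_*=\K_*^{1/2}.
\]
The operator $\M_*$ maps each $\Sym(B)$ to itself and vanishes on the orthogonal complement of their sum.

For a linear map $\M:\Sym\to\Sym$, put $N(\M)=\sum_\ell(\M E_\ell)^2$, where $(E_\ell)$ is an orthonormal basis of $\Sym$. This $d\times d$ matrix does not depend on the basis. In particular,
\begin{equation}\label{eq:N}
N_*:=N(\M_*)=\frac1J\sum_j\sum_B\E(\Gamma_j^B-\E\Gamma_j^B)^2
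\end{equation}
is block diagonal. By \eqref{eq:mom}, $N_*\preceq\Lambda I$ for a constant $\Lambda=\Lambda(k,K)$.

\begin{prop}[Estimation of $\M_*$]\label{prop:op}
With polynomial sample size and time, one can compute a linear map $\M:\Sym\to\Sym$ such that $N(\M)\preceq4\Lambda I$ and, with probability at least $0.99$,
\begin{equation}\label{eq:close}
\|\M-\M_*\|^2\le C\rho^5d .
\end{equation}
\end{prop}

\begin{proof}
\emph{Comparison of $\K$ and $\K_*$.} Gaussian integration by parts and Bessel's inequality give $\|\E\nabla\varphi(y+\sigma G)\|^2\le\sigma^{-2}\E|\varphi(y+\sigma G)|^2$. The variance in \eqref{eq:bridge} between consecutive grid points is at least $\eps^5/2$. Hence lemma \ref{lem:reg} implies
\[
\E\Big\|\Gamma_j-\sum_B\Gamma_j^B\Big\|^2\le C\eps^{-6}\sqrt\delta\,d .
\]
Let $s=s_{j+1}$. Given $(X,X')$, couple $\theta_s$ with $\theta'\sim\mathcal N(sX',sI)$, maximally in each block and independently across blocks. Then
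\[
\sum_B\PP\big((\theta_s)_B\ne\theta'_B\big)\le\sqrt s\sum_B\E|X_B-X'_B|\le C\sqrt{\delta/\eps}\,d .
\]
Let $\Gamma'_j$ be the function $\sum_B\Gamma_j^B$ evaluated at $\theta'$. Its blocks are independent, so $\Cov(\Gamma_j')=\sum_B\Cov(\Gamma_j^B)$. The fourth moment bound in \eqref{eq:mom} and the Cauchy-Schwarz inequality give $\E\|\Gamma_j-\Gamma_j'\|^2\le C\eps^{-6}\delta^{1/4}d$.

Any two random vectors satisfy $\|\Cov Y-\Cov Y'\|_1\le\|Y-Y'\|_{L^2}(\|Y\|_{L^2}+\|Y'\|_{L^2})$. As $\E\|\Gamma_j'\|^2\le Cd$, we obtain
\[
\|\K-\K_*\|_1\le C\eps^{-3}\delta^{1/8}d\le C\rho^5d .
\]

\emph{Sampling error.} The operator $\K$ is a rational function of the moments of $X$ of order at most $2D$. The only divisions come from inverting the Gram matrices of the monomials in $\theta_{s_j}$. These inverses have polynomial norm. Indeed, $|X|\le2\sqrt d$ with probability at least $3/4$. For such a value $x$, the coefficients of a polynomial $p$ are recovered from the Hermite coefficients of $z\mapsto p(s_jx+\sqrt{s_j}z)$ by a linear map of polynomial norm.

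By Chebyshev's inequality, a polynomial sample estimates all these moments to any prescribed inverse polynomial accuracy. So the operator $\hat\K\succeq0$ computed from the empirical law satisfies $\|\hat\K-\K\|_1\le\rho^5$ with probability at least $0.99$. The Powers-St\o rmer inequality \cite{ps} states that $\|P^{1/2}-P'^{1/2}\|^2\le\|P-P'\|_1$ for $P,P'\succeq0$. Thus $\M_0=\hat\K^{1/2}$ satisfies \eqref{eq:close}.

\emph{Truncation.} Let $\Pi$ project on the eigenvectors of $N(\M_0)$ with eigenvalue at most $4\Lambda$, and put $\M E=\Pi(\M_0E)\Pi$. Then $N(\M)\preceq\Pi N(\M_0)\Pi\preceq4\Lambda I$. Let
\[
z^2=\sum_\ell\|(I-\Pi)\M_0E_\ell\|^2\ge4\Lambda\Tr(I-\Pi).
\]
The same sum for $\M_*$ is at most $\Lambda\Tr(I-\Pi)\le z^2/4$. Hence $z\le2\|\M_0-\M_*\|$. Since $\|\M-\M_0\|\le2z$, the map $\M$ also satisfies \eqref{eq:close}.
\end{proof}

\subsection{Gaussian directions}

The operator $\M_*$ carries no information on the directions where $N_*$ vanishes. The next result shows that any basis will do there.

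\begin{prop}[Small fluctuations imply Gaussianity]\label{prop:gauss}
For every subspace $U$,
\[
W_2^2(X,\,X_{U^\perp}+G_U)\le C\eps d+C\eps^{-3}\Tr(\Pi_UN_*).
\]
\end{prop}

\begin{proof}
We first work in one block and omit it from the notation. Put
\[
H_s=\frac{I}{1+s}-\E A_s=\Cov\Big(m_s-\frac{\theta_s}{1+s}\Big).
\]
The equality holds because $\theta_s/(1+s)$ estimates the signal with error covariance $I/(1+s)$. Thus $0\preceq H_s\preceq I/(1+s)$ and $H_0=0$. Since $\frac d{ds}\E A_s=-\E A_s^2$,
\[
H_s'=-H_s\Big(\frac{2I}{1+s}-H_s\Big)+\E(A_s-\E A_s)^2\preceq\E(A_s-\E A_s)^2 .
\]
Now $\Gamma_j^B$ is the best approximation of $A_{s_j}$ by a function of $\theta_{s_{j+1}}$. So for $s\in[s_{j-1},s_j]$,
\[
\|A_s-\Gamma_j^B\|_{L^2}\le\|A_s-A_{s_j}\|_{L^2}+\|A_{s_j}-A_{s_{j+1}}\|_{L^2}.
\]
Up to errors $C\eps^5$, these are increments of the martingale $A_s+\int_0^sA_r^2dr$. Its squared $L^2$ norm at time $s_{J+1}$ is at most $C\eps^{-2}$. Orthogonality of increments gives
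\[
\sum_j\int_{s_{j-1}}^{s_j}\E\|A_s-\Gamma_j^B\|^2ds\le C\eps^5\eps^{-2}=C\eps^3 .
\]
Let $H$ be the sum over the blocks of the matrices $H_{1/\eps}$. Integrating the bound on $H_s'$ and using \eqref{eq:N}, we get
\begin{equation}\label{eq:H}
H\preceq2\eps^{-1}N_*+C\eps^3I .
\end{equation}

Take $s=1/\eps$ and $Y=(sX'+\beta_s)/\sqrt{s^2+s}$, with density $q$. Then $\E|Y-X|^2\le C\eps d$. Differentiating the Gaussian convolution shows that $\nabla\log q(Y)+Y$ is $\sqrt{s^2+s}$ times the difference between the posterior mean of $X'$ and its linear estimate. Its second moment matrix is therefore $(s^2+s)H$.

The Gaussian transport and log-Sobolev inequalities give $W_2^2(\nu,\mathcal N(0,I))\le\int|\nabla\log\nu(y)+y|^2\nu(y)dy$ for any smooth positive density $\nu$, see \cite{ov}. Apply this to the law of $Y_U$ given $Y_{U^\perp}$:
\[
W_2^2(Y,\,Y_{U^\perp}+G_U)\le(s^2+s)\Tr(\Pi_UH).
\]
We conclude with \eqref{eq:H} and the triangle inequality.
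\end{proof}

\section{CONSTRUCTION OF THE COORDINATES}\label{sec:basis}

In this section we assume \eqref{eq:close} and write $N=N(\M)$. For a unit vector $v$, let
\[
\iota(v)=\min_B\dist(v,B)^2=1-\max_B|v_B|^2,
\]
and let $B(v)$ be a block attaining the minimum. We look for orthonormal vectors with small $\iota$ whose span carries almost all of $N_*$.

\subsection{Candidate directions}

Call a block $B$ \emph{accurate} if the restriction of $\M-\M_*$ to $\Sym(B)$ has Hilbert-Schmidt norm at most $\rho^2$. By \eqref{eq:close}, at most $C\rho d$ blocks are not accurate. Let $B^+$ be the span of the eigenvectors of $N_*$ in $B$ with eigenvalue at least $\rho$.

\begin{prop}[List of candidates]\label{prop:list}
In polynomial time one can compute a list $\mathcal L$ of unit vectors with the following property, with probability at least $0.99$. For every accurate block $B$, every unit vector of $B^+$ is within $C\rho$ of a member of $\mathcal L$.
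\end{prop}

\begin{proof}
Draw a standard Gaussian element $g$ of $\Sym$. Let $P(g)$ be the span of the $\min(k,d)$ eigenvectors of $\M g$ whose eigenvalues are largest in absolute value.

Fix an accurate block $B$ and a unit element $E$ of $\Sym(B)$, and write $g=\zeta E+g^\perp$. For symmetric matrices $M_\ell$ and independent standard normal $g_\ell$, one has \cite{tropp}
\[
\PP\Big(\Big\|\sum g_\ell M_\ell\Big\|_\op\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum M_\ell^2\|_\op}\Big).
\]
As $N\preceq4\Lambda I$, we get $\|\M g^\perp\|_\op\le C\sqrt{\log d}$ with probability at least $1/2$. Independently, $\zeta\ge\rho^{-2}\sqrt{\log d}$ with probability at least $d^{-C/\rho^4}$. When both events hold, $\|\M g/\zeta-\M_*E\|_\op\le C\rho^2$. Since $\M_*E$ has rank at most $k$, all singular values of $\M g/\zeta$ beyond the $k$-th are then at most $C\rho^2$. Therefore
\begin{equation}\label{eq:catch}
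\|(I-\Pi_{P(g)})\M_*E\|_\op\le C\rho^2 .
\end{equation}

Fix an orthonormal basis of $\Sym(B)$ for each accurate $B$. After polynomially many draws, with probability at least $0.99$, each of these basis elements satisfies \eqref{eq:catch} for some draw. For every sum of at most $k^2$ of the spaces $P(g)$, put in $\mathcal L$ a $\rho$-net of its unit sphere. These sums have dimension at most $k^3$, so $\mathcal L$ has polynomial size.

A unit vector $u\in B^+$ equals $N_*y$ for some $y\in B$ with $|y|\le1/\rho$. Thus $u=\sum_\ell(\M_*E_\ell)(\M_*E_\ell)y$, where $E_\ell$ runs over the basis of $\Sym(B)$. By \eqref{eq:catch}, $u$ is within $C\rho$ of one of the sums, hence within $C\rho$ of its net.
\end{proof}

\subsection{Weighting the candidates}

Most members of $\mathcal L$ may be spurious. We call \emph{subframe} a finite family of unit vectors $v$ with weights $x_v\ge0$ such that $\sum x_vvv\T\preceq I$. Its total weight is at most $d$. This constraint prevents the family from concentrating on the directions where $\M$ is wrong.

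\begin{prop}[A subframe close to the blocks]\label{prop:frame}
Given a list as in proposition \ref{prop:list}, one can compute in polynomial time a subframe such that $F=\sum x_vvv\T$ satisfies
\[
\Tr\big(N_*(I-F)\big)\le C\gamma d,\qquad\sum_vx_v\,\iota(v)\le C\eps^{60}d .
\]
\end{prop}

\begin{proof}
\emph{The contrast.} Let $Z_v:\Sym\to\R^d$ be the map $E\mapsto(\M E)v$, and let $Q(v)=\|Z_vZ_v\T\|^2$. Define $Z_v^*$ and $Q_*$ in the same way from $\M_*$. We have $\|Z_v\|^2=v\T Nv$ and $\|Z_v^*\|^2=v\T N_*v$. So on the unit ball, $Q$ is $C$-Lipschitz and $|Q(v)-Q_*(v)|\le C\|Z_v-Z_v^*\|$. By \eqref{eq:close}, every subframe satisfies
\begin{equation}\label{eq:transfer}
\sum x_v\|Z_v-Z_v^*\|^2\le C\rho^5d,\qquad\sum x_v|Q(v)-Q_*(v)|\le C\rho d .
\end{equation}
The matrix $Z_v^*(Z_v^*)\T$ is block diagonal, and its block on $B$ depends only on $v_B$. Write $\bar v=v/|v|$ and omit the terms with $v_B=0$. Then
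\begin{equation}\label{eq:quartic}
Q_*(v)=\sum_B|v_B|^4Q_*(\bar v_B),\qquad Q_*(\bar v_B)\ge\frac1k(\bar v_B\T N_*\bar v_B)^2 ,
\end{equation}
where $\bar v_B=v_B/|v_B|$. Let $q_B\le C$ be the maximum of $\sum x_uQ_*(u)$ over the subframes contained in $B$.

\emph{The program.} Maximize $\sum_{v\in\mathcal L}x_vQ(v)$, up to an additive error $\rho$, under the constraints
\[
x_v\ge0,\qquad\Xi\succeq0,\qquad\Tr\Xi\le C_0\rho d,\qquad\sum x_vvv\T\preceq I+\Xi .
\]
We claim that for a suitable constant $C_0$ the value is at least $\sum_Bq_B-C\sqrt\rho\,d$.

Take an optimal subframe in each accurate block. Replace each of its vectors $u$ by its projection $u^+$ on $B^+$. Since $\|Z_u^*-Z_{u^+}^*\|\le\sqrt\rho$, this changes $Q_*$ by at most $C\sqrt\rho$. Then normalize $u^+$ and multiply its weight by $|u^+|^2$. By homogeneity this does not decrease the value, and the union over the blocks is a subframe. By \eqref{eq:transfer} and the bound on the number of inaccurate blocks, its value for $Q$ is at least $\sum q_B-C\sqrt\rho\,d$.

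Finally, move each vector to a nearest member of $\mathcal L$. The value changes by at most $C\rho d$, and the matrix $\sum x_uuu\T$ changes by at most $C\rho d$ in trace norm. Taking for $\Xi$ the positive part of this change proves the claim.

\emph{Correction.} Given the computed solution, replace each $v$ by $v'=(I+\Xi)^{-1/2}v$. Then $|v'|\le1$, $\sum x_vv'(v')\T\preceq I$ and
\[
\sum x_v|v-v'|^2\le\Tr\big((I+\Xi)^{1/2}-I\big)^2\le\Tr\Xi .
\]
The value thus drops by at most $C\sqrt\rho\,d$. Normalize the vectors as above. Then add the eigenvectors of $I-\sum x_vv'(v')\T$, weighted by their eigenvalues. Renaming the vectors and using \eqref{eq:transfer}, we have a subframe with
\[
\sum x_vvv\T=I,\qquad\sum x_vQ_*(v)\ge\sum_Bq_B-C\sqrt\rho\,d .
\]

\emph{Consequence of near optimality.} For each $B$, the vectors $\bar v_B$ with weights $x_v|v_B|^2$ form a subframe in $B$. So $\sum_vx_v|v_B|^2Q_*(\bar v_B)\le q_B$. Summing over $B$, and using \eqref{eq:quartic} and Jensen's inequality,
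\begin{equation}\label{eq:pure}
C\sqrt\rho\,d\ge\sum_vx_v\sum_B(1-|v_B|^2)|v_B|^2Q_*(\bar v_B)\ge\frac1k\sum_vx_v\,\iota(v)(v\T N_*v)^2 .
\end{equation}
Keep only the vectors with $v\T Nv\ge\gamma$. A discarded vector has $v\T N_*v\le2\gamma+2\|Z_v-Z_v^*\|^2$, so \eqref{eq:transfer} gives the first bound. A kept vector has $v\T N_*v\ge\gamma/4$ or $\|Z_v-Z_v^*\|^2\ge\gamma/4$. By \eqref{eq:pure} and \eqref{eq:transfer}, the kept vectors satisfy $\sum x_v\iota(v)\le C\sqrt\rho\,\gamma^{-2}d=C\eps^{60}d$.
\end{proof}

\subsection{Orthogonalization}

The Gram-Schmidt procedure can amplify errors at each of its steps. Sampling each vector in proportion to its squared residual makes the total amplification independent of $d$.

\begin{prop}[Orthonormal vectors close to the blocks]\label{prop:basis}
From the subframe of proposition \ref{prop:frame}, one can compute in polynomial time random orthonormal vectors $u_1,\dots,u_r$, with orthogonal complement $U$, such that
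\[
\Tr(\Pi_UN_*)\le C\eps^4d,\qquad\E\sum_i\iota(u_i)\le C\eps^2d .
\]
\end{prop}

\begin{proof}
\emph{The procedure.} Let $V$ be the matrix with columns $\sqrt{x_v}\,v$, so that $VV\T=F$. Draw $\lambda_0$ uniformly in $[\gamma,2\gamma]$. Put $\psi(\lambda)=\lambda^{-1/2}\mathbf 1_{\lambda\ge\lambda_0}$ and $V'=\psi(F)V$. Then $R_0=V'(V')\T$ is a projector.

Start from $R=R_0$. While $R$ has rank $\ell>\gamma d$, draw a column $y$ of $V'$ with probability $|Ry|^2/\ell$, output $u=Ry/|Ry|$, and replace $R$ by $R-uu\T$.

At the end $\Pi_U=I-R_0+R$, so $\Tr(\Pi_UF)\le3\gamma d$. Writing $\Pi_U=(I-F)\Pi_U+F\Pi_U$, we get the first bound:
\[
\Tr(\Pi_UN_*)=\|N_*^{1/2}\Pi_U\|^2\le2\Tr(N_*(I-F))+2\Lambda\Tr(\Pi_UF)\le C\gamma d .
\]

\emph{The initial error.} For the analysis, take independent uniform signs $\sigma_B$. Put $\Sigma=\sum_B\sigma_B\Pi_B$ and $\Delta=\mathrm{diag}(\sigma_{B(v)})$, and let $\|\cdot\|_\sigma^2$ be the mean of $\|\cdot\|^2$ over the signs. For any vector $u$ and any block $B$,
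\begin{equation}\label{eq:signs}
\|\Sigma u-\sigma_Bu\|_\sigma^2=2\dist(u,B)^2 .
\end{equation}
So $Y=\Sigma V-V\Delta$ satisfies $\|Y\|_\sigma^2\le C\eps^{60}d$. The commutator $[\Sigma,F]=YV\T-VY\T$ satisfies the same bound.

For $\lambda,\lambda'\in[0,1]$, the mean of $|\psi(\lambda)-\psi(\lambda')|^2$ over $\lambda_0$ is at most $2\gamma^{-3}|\lambda-\lambda'|$. Computing in an eigenbasis of $F$ and applying the Cauchy-Schwarz inequality gives
\[
\E\|[\Sigma,\psi(F)]\|_\sigma^2\le2\gamma^{-3}\|\Sigma\|_\sigma\|[\Sigma,F]\|_\sigma\le C\gamma^{-3}\eps^{30}d .
\]
Hence $Y'=\Sigma V'-V'\Delta=[\Sigma,\psi(F)]V+\psi(F)Y$ satisfies $\E\|Y'\|_\sigma^2\le C\gamma^{-3}\eps^{30}d$. As for $F$, we also have $\|[\Sigma,R_0]\|_\sigma\le2\|Y'\|_\sigma$.

\emph{One step.} Let $B$ be the block attached to the chosen column $y$, and put $z=\|\Sigma u-\sigma_Bu\|_\sigma^2$. We have
\[
\Sigma Ry-\sigma_BRy=[\Sigma,R]y+R(\Sigma y-\sigma_By).
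\]
The sampling probability cancels the normalization of $u$. Since $V'(V')\T\preceq I$, the conditional mean of $z$ is at most
\[
\frac2\ell\big(\|[\Sigma,R]\|_\sigma^2+\|Y'\|_\sigma^2\big).
\]
For $R'=R-uu\T$ we have $R'u=0$, so
\[
\|[\Sigma,R']\|_\sigma^2=2\|(I-R)\Sigma R'\|_\sigma^2+2\|R'\Sigma u\|_\sigma^2\le\|[\Sigma,R]\|_\sigma^2+2z .
\]

\emph{All steps.} Let $\Phi$ be $\|Y'\|_\sigma^2+\|[\Sigma,R_0]\|_\sigma^2$ plus twice the sum of the values of $z$ so far. By the last two displays, a step at rank $\ell$ multiplies $\Phi$ by at most $1+4/\ell$ in conditional mean. The product of these factors over $\gamma d<\ell\le d$ is at most $C\gamma^{-4}$. With \eqref{eq:signs}, we get $\E\sum_i\iota(u_i)\le C\gamma^{-7}\eps^{30}d=C\eps^2d$.
\end{proof}

\section{PARTITION SELECTION AND MARGINAL ESTIMATION}\label{sec:group}

\subsection{Grouping the coordinates}

The following greedy rule takes the place of the integer program of ISDE.

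\begin{prop}[Partition selection]\label{prop:group}
Let $u_1,\dots,u_r$ be orthonormal with $\sum_i\iota(u_i)\le C\eps^2d$, and let $\mu$ be the law of $\xi=(\langle u_i,X\rangle)_{i\le r}$. With polynomial sample size and time, one can compute a partition $\hat{\mathcal P}$ of $\{1,\dots,r\}$ into sets of size at most $k$ such that, with probability at least $0.99$,
\[
W_2^2\Big(\mu,\bigotimes_{S\in\hat{\mathcal P}}\mu_S\Big)\le C\eps d .
\]
\end{prop}

\begin{proof}
\emph{The rule.} Let $\hat\mu$ be the empirical law of $n$ copies of $\xi$. For $|S|\le k$, one has $\E W_2^2(\hat\mu_S,\mu_S)\le Cn^{-1/C}$ \cite{fg}. By Markov's inequality and a union bound, a polynomial $n$ ensures $W_2^2(\hat\mu_S,\mu_S)\le\eps$ for all these sets, with probability at least $0.99$.

Put $\tau=(1+\sqrt k)\sqrt\eps$. Call a nonempty set $S$ of size at most $k$ \emph{cohesive} if
\[
W_2(\hat\mu_S,\hat\mu_{S_1}\otimes\hat\mu_{S_2})>2\tau
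\]
for every partition of $S$ into two nonempty parts. Singletons are cohesive, and the condition is checked by linear programming. Repeatedly select a largest cohesive set among the unused indices. The selected sets form $\hat{\mathcal P}$.

\emph{Clean indices.} Sort the indices into \emph{classes} according to $B(u_i)$. Let $\xi_i'=\langle\Pi_{B(u_i)}u_i,X'\rangle$. The law $\mu'$ of $\xi'$ is a product over the classes, and
\begin{equation}\label{eq:xi}
\E|\xi-\xi'|^2\le2\delta d+2\sum_i\iota(u_i)\le C\eps^2d .
\end{equation}
In a class of size $p$, orthonormality gives $\sum\iota(u_i)\ge p-k$. So the classes of size greater than $k$ contain at most $C\eps^2d$ indices in all. Call $i$ \emph{clean} if its class has size at most $k$ and $\E(\xi_i-\xi_i')^2\le\eps$. At most $C\eps d$ indices are not clean.

If $S$ consists of at most $k$ clean indices, then $W_2(\hat\mu_S,\mu_S')\le\tau$. If $S$ also meets two classes, then $\mu'_S$ is a product, and the argument of lemma \ref{lem:dec} shows that $S$ is not cohesive. Thus a cohesive set of clean indices lies in one class.

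\emph{Good classes.} Call a class \emph{good} if every selected set that meets it consists of clean indices. A good class has size at most $k$ and is a union of selected sets. At most $C\eps d$ indices lie outside the good classes.

Let $S$ be a good class. As long as some piece of $S$ is not cohesive, cut it along a partition that witnesses this. Taking marginals contracts $W_2$, so no cut separates a cohesive subset. The final pieces are therefore cohesive, and every cohesive subset of $S$ lies in one of them. The first selected set that meets a final piece is contained in it and is at least as large. So the selected sets in $S$ are exactly the final pieces.

There were at most $k-1$ cuts, each costing at most $2\tau$. Hence $\mu'_S$ is within $C\sqrt\eps$ of the product of the marginals of $\mu$ over the selected sets in $S$. We sum the squared distances over the good classes. Each remaining coordinate costs at most $4$. This gives $W_2^2(\mu',\bigotimes_{S\in\hat{\mathcal P}}\mu_S)\le C\eps d$, and \eqref{eq:xi} concludes.
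\end{proof}

\subsection{Marginal estimators}

Let $\Sp$ be any fixed splitting, and let $\phi_t$ be the density of $\mathcal N(0,tI)$ on a block $B\in\Sp$. Given observations $X_1,\dots,X_n$ and $t\in(0,1/2]$, put
\begin{equation}\label{eq:kde}
\hat f_B(y)=\frac{1-t}n\sum_{i=1}^n\phi_{2t}\big(y-(X_i)_B\big)+t\,\phi_1(y).
\end{equation}
The last term ensures that
\begin{equation}\label{eq:log}
|\log\hat f_B(y)|\le C\big(\log(1/t)+|y|^2\big).
\end{equation}

\begin{prop}[Approximation term]\label{prop:kde}
Under \eqref{SG} and \eqref{EC}, if $n\ge t^{-k/2-2}$, then
\[
\E\sum_{B\in\Sp}\KL{f_B}{\hat f_B}\le Ct^{\alpha/4}\log(1/t)\,d .
\]
\end{prop}

\begin{proof}
Let $\Delta_B(t)=h(f_B*\phi_t)-h(f_B)$. Adding noise decreases the divergence to the product of the marginals, so \eqref{EC} gives $\sum_B\Delta_B(t)\le Lt^\alpha d$.

The number $\Delta_B(t)$ is the mean divergence from the random translate $f_B(\cdot-\sqrt t\,G_B)$ to $f_B*\phi_t$. By Pinsker's inequality, two independent translates are at mean $L^1$ distance at most $2\sqrt{2\Delta_B(t)}$. The same bound follows for $\|f_B-f_B*\phi_{2t}\|_{L^1}$.

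The variance of the kernel average at $y$ is at most $Cn^{-1}t^{-k/2}(f_B*\phi_t)(y)$, and $\int\sqrt{f_B*\phi_t}\le C$ by \eqref{SG}. Therefore
\[
\E\|\hat f_B-f_B\|_{L^1}\le C\big(\sqrt{\Delta_B(t)}+t\big).
\]
Now write
\[
\KL{f_B}{\hat f_B}=h(\hat f_B)-h(f_B)+\int(\hat f_B-f_B)\log\hat f_B .
\]
By concavity, $\E h(\hat f_B)\le h\big((1-t)f_B*\phi_{2t}+t\phi_1\big)\le h(f_B*\phi_{2t})+Ct\log(1/t)$. By \eqref{eq:log} and the Cauchy-Schwarz inequality, the integral has mean at most $C\log(1/t)(\Delta_B(t)^{1/4}+\sqrt t)$. Sum over $B$ and apply Jensen's inequality.
\end{proof}

\section{THEOREMS}\label{sec:thm}

The first result does not require $X$ to have a density.

\begin{thm}[Finding a splitting]\label{thm:W}
Assume \eqref{SG} and let $\eps\in\{1/2,1/4,\dots\}$. There is a randomized algorithm that uses at most $d^{C\eps^{-a}}$ observations and operations and returns a splitting $\hat\Sp$ with the following property. If $w_*\le\eps^{5500}$, then with probability at least $0.96$,
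\[
w(\hat\Sp)\le C\eps .
\]
Here $C$ depends only on $k$ and $K$, and $a$ is absolute.
\end{thm}

\begin{proof}
Run the procedures of propositions \ref{prop:op}, \ref{prop:list}, \ref{prop:frame}, \ref{prop:basis} and \ref{prop:group}. They are well defined and take polynomial time whether or not \eqref{H} holds. Let $\hat\Sp$ consist of the spans of $(u_i)_{i\in S}$ for $S\in\hat{\mathcal P}$, and of the lines of any orthonormal basis of $U$.

Assume \eqref{H}. Propositions \ref{prop:op}, \ref{prop:list} and \ref{prop:group}, and Markov's inequality applied to proposition \ref{prop:basis}, each fail with probability at most $0.01$. Suppose that none fails. Let $\xi^\circ$ have law $\bigotimes_{S\in\hat{\mathcal P}}\mu_S$ and put $Y=\sum_i\xi_i^\circ u_i+G_U$. This vector has independent components along $\hat\Sp$. Propositions \ref{prop:gauss} and \ref{prop:group} give
\[
W_2^2(X,Y)\le2W_2^2(X,X_{U^\perp}+G_U)+2W_2^2(\xi,\xi^\circ)\le C\eps d+C\eps^{-3}\eps^4d .
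\]
Lemma \ref{lem:dec} concludes.
\end{proof}

\begin{thm}[Final bound]\label{thm:KL}
Assume \eqref{SG} and \eqref{EC}, and let $\eps\in(0,1/2]$. There is a randomized algorithm that uses at most $d^{C\eps^{-a/\alpha}}$ observations and operations and returns a splitting $\hat\Sp$ and a density $\hat f=\prod_{B\in\hat\Sp}\hat f_B$ in $\mathcal G_d^k$. With probability at least $9/10$,
\[
b(\hat\Sp)\le\frac1d\KL f{\hat f}\le C\big(b_*^{\,c\alpha}+\eps\big).
\]
Here $C$ depends only on $k,K,L,\alpha$, and $a,c>0$ are absolute. The algorithm does not need to know $b_*$.
\end{thm}

\begin{proof}
The first inequality follows from \eqref{eq:dec}. Let $i_0=\lceil(2/\alpha)\log_2(1/\eps)\rceil$. For $1\le i\le i_0$, run the algorithm of theorem \ref{thm:W} with parameter $2^{-i}$, and call its output $\Sp_i$.

Consider the largest $i\le i_0$ with $w_*\le2^{-5500i}$. With probability at least $0.96$,
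\[
w(\Sp_i)\le C\big(w_*^{1/5500}+\eps^{2/\alpha}\big).
\]
If there is no such index, this holds for $i=1$ because $w\le2$. Proposition \ref{prop:compare} then gives $b(\Sp_i)\le C(b_*^{\,c\alpha}+\eps)$ with $c=1/44000$.

For each of the $i_0$ splittings, form the product of the estimators \eqref{eq:kde} with $t=\eps^{8/\alpha}$. By \eqref{eq:dec}, proposition \ref{prop:kde} and Markov's inequality, the $i$-th product has loss at most $d\,b(\Sp_i)+C\eps d$ with probability at least $0.99$.

Return the product with the largest mean log-likelihood on $n$ new observations. By \eqref{eq:log}, each log-density divided by $d$ has second moment at most $C\log^2(1/t)$ under $f$. Take $n\ge Ci_0\eps^{-2}\log^2(1/t)$. By Chebyshev's inequality, all $i_0$ empirical means are within $\eps d$ of their expectations with probability at least $0.99$. The selection then costs at most $2\eps d$.
\end{proof}

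The size of the misspecification that can be tolerated does not depend on the dimension. To reach a loss of order $\eps$ per coordinate, it is enough that some linear change of coordinates have bias per coordinate below a fixed power of $\eps$. When $b_*=0$, every density of the model that satisfies \eqref{SG} and \eqref{EC} is estimated to any fixed accuracy per coordinate in polynomial time, whether or not its blocks are identifiable.

\section{CONCLUSION}

For isotropic subgaussian densities satisfying \eqref{EC}, the coordinates used by ISDE can be learned together with the partition. For fixed block size and accuracy this takes polynomial time. The loss per coordinate is bounded, uniformly in $d$, by the accuracy plus a power of the best bias over all linear coordinates.

The result has two limitations. First, the bias enters through a very small power, and the algorithm is not practical with the parameters used here. We do not know whether a bound $Cb_*+\eps$ can be reached in polynomial time by an estimator in $\mathcal G_d^k$. Second, the exponent of $d$ grows with the accuracy, so we do not recover the convergence rates available in known coordinates. Appendix \ref{sec:sq} shows that some growth is unavoidable for statistical query algorithms, even when the model is exact.

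\begin{thebibliography}{99}
\small
\bibitem{agms} S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. \emph{NIPS}, 2012.
\bibitem{auddy} A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.}, 53, 2025.
\bibitem{cardoso} J.-F. Cardoso. Multidimensional independent component analysis. \emph{ICASSP}, 1998.
\bibitem{cks} S. Chen, V. Kontonis and K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.
\bibitem{comon} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.
\bibitem{connes} A. Connes. Classification of injective factors. \emph{Ann. of Math.}, 104, 1976.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
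\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{eam} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{emz} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48, 2020.
\bibitem{fg} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem{fjk} A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. \emph{FOCS}, 1996.
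\bibitem{gkl} K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
\bibitem{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147, 1990.
\bibitem{gvx} N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. \emph{STOC}, 2014.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{jkv} H. Jia, P. Kothari and S. Vempala. Beyond moments: robustly learning affine transformations with asymptotically optimal error. \emph{FOCS}, 2023.
\bibitem{ks} P. Kothari and D. Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581, 2017.
\bibitem{lepski} O. Lepski. Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. \emph{Ann. Statist.}, 41, 2013.
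\bibitem{lepreb} O. Lepski and G. Rebelles. Structural adaptation in the density model. \emph{Math. Stat. Learn.}, 3, 2020.
\bibitem{lin} J. K. Lin. Factorizing multivariate function classes. \emph{NIPS}, 1997.
\bibitem{mss} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24, 1996.
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{ps} R. Powers and E. St\o rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem{isde} L. Pujol. ISDE: Independence Structure Density Estimation. arXiv:2203.09783, 2022.
\bibitem{pujol} L. Pujol. Nonparametric estimation of a multivariate density under Kullback-Leibler loss with ISDE. arXiv:2205.03199, 2022.
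\bibitem{rebelles} G. Rebelles. $L_p$ adaptive estimation of an anisotropic density under independence hypothesis. \emph{Electron. J. Stat.}, 9, 2015.
\bibitem{samarov} A. Samarov and A. Tsybakov. Nonparametric independent component analysis. \emph{Bernoulli}, 10, 2004.
\bibitem{samworth} R. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. \emph{Ann. Statist.}, 40, 2012.
\bibitem{ss} T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.
\bibitem{theis} F. Theis. Towards a general independent subspace analysis. \emph{NIPS}, 2006.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{vx} S. Vempala and Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.
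\end{thebibliography}

\appendix

\section{Dependence of the running time on the accuracy}\label{sec:sq}

A statistical query algorithm does not see the observations. It adaptively submits functions $q:\R^d\to[-1,1]$, and receives for each one an arbitrary number within a given tolerance of $\E q(X)$. We adapt the hidden direction construction of \cite{dks}. A single hidden direction has no effect on the loss per coordinate, so we hide $\lfloor d/2\rfloor$ of them.

\begin{prop}[No fixed exponent]
For all $k\ge1$ and $p>0$ there is $\eps>0$ such that the following holds for large $d$. Consider any algorithm that makes at most $d^p$ queries with tolerance $d^{-p}$ and returns a splitting $\hat\Sp$. For some density with $b_*=0$ and some valid answers, $b(\hat\Sp)>\eps$ with probability at least $1/2$. This density satisfies \eqref{SG} with an absolute $K$, and \eqref{EC} with $L=\alpha=1$.
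\end{prop}

\begin{proof}
Choose an integer $m>8p+4$. Let $\phi$ be the standard normal density and $\chi$ a nonzero smooth function with compact support. Put $\nu=\phi+\kappa\chi^{(m)}$, with $\kappa>0$ so small that $|\nu/\phi-1|\le1/2$ and the Fisher information of $\nu$ is at most $2$. The moments of $\nu$ of order less than $m$ are Gaussian.

Draw a uniform orthonormal basis $e_1,\dots,e_d$. Let $P_i$ be the law whose coordinates in this basis are independent, the first $i$ with density $\nu$ and the others standard normal. The law of $X$ is $P_{\lfloor d/2\rfloor}$, and it has all the stated properties.

For a unit vector $e$, put $g_e(x)=(\nu/\phi)(\langle e,x\rangle)-1$. The Hermite expansion gives $|\langle g_e,g_{e'}\rangle|\le|\langle e,e'\rangle|^m$ in Gaussian $L^2$. Fix a query $q$ and $i\le d/2$, and condition on $e_1,\dots,e_{i-1}$. Integrating out these coordinates gives a function $\bar q$, bounded by one, on a space of dimension at least $d/2$. We have $P_iq-P_{i-1}q=\langle\bar q,g_{e_i}\rangle$, and $e_i$ is uniform on the sphere of this space. Bounding the operator norm of $\E[g_e\otimes g_e]$ by its Hilbert-Schmidt norm,
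\[
\E(P_iq-P_{i-1}q)^2\le\big(\E\langle e,e'\rangle^{2m}\big)^{1/2}=O(d^{-m/2}),
\]
where $e,e'$ are independent and uniform on that sphere. Hence $\E|P_{\lfloor d/2\rfloor}q-P_0q|=O(d^{1-m/4})$.

Consider the run in which every query is answered by its Gaussian mean $P_0q$. Its queries and its output $\Sp$ are independent of the basis. All its answers are valid except with probability $O(d^{2p+1-m/4})=o(1)$.

Let $\mathcal J$ denote the divergence to the standard Gaussian. Then
\[
d\,b(\Sp)=\lfloor d/2\rfloor\mathcal J(\nu)-\sum_{B\in\Sp}\mathcal J(X_B).
\]
For a fixed $B$ of dimension at most $k$, $\max_i|\Pi_Be_i|\to0$ in probability. The Lindeberg theorem and the equality of second moments give $W_2(X_B,G_B)\to0$ in probability, and this distance is bounded. The Fisher information matrix of $X$ is at most $2I$, so the Fisher information of $X_B$ relative to the Gaussian is at most $k$. The HWI inequality \cite{ov} then gives $\mathcal J(X_B)\le\sqrt k\,W_2(X_B,G_B)$.

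By rotation invariance, the convergence is uniform in $B$. So $\E\sum_B\mathcal J(X_B)=o(d)$, and $b(\Sp)>\mathcal J(\nu)/4$ with probability tending to one. Take $\eps=\mathcal J(\nu)/4$ and fix a basis by averaging.
\end{proof}

\end{document}
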